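# A Dithering Proof of a Corrected Quantization Result for Least Absolute Error Regression in $\mathbb{R}^N$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sidiropoulos and Bro reduce least absolute error regression, under constraints that depend only on the signs of successive differences, to a finite problem whose alphabet is the set of input values. We prove this reduction by averaging over a family of monotone quantizers. The proof uses no medians, induction, or prior existence result. The original statement needs correction, and we determine when it holds. For a nonempty closed constraint set, the finite problem has solutions, and all of them solve the real problem. For an arbitrary constraint set of this kind, the two problems have the same nonempty solution set exactly when the real problem has a finite, nonzero number of solutions. We also give a short derivation of exact least squares algorithms for piecewise monotonic and runlength-constrained regression.

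## I. Introduction

Let $\mathbf y\in\mathbb R^N$ be an input sequence and $\Phi\subset\mathbb R^N$ a nonempty feasible set. Least Absolute Error (LAE) regression is the problem

$$\textbf{minimize}:\ J(\mathbf x)=\|\mathbf y-\mathbf x\|_1\qquad\textbf{subject to}:\ \mathbf x\in\Phi. \tag{R}$$

In nonlinear filtering, $\Phi$ typically prescribes a shape, such as local monotonicity or a minimum runlength, and is not convex. Let $\mathcal A$ be the set of values taken by $\mathbf y$. The finite counterpart of (R) is

$$\textbf{minimize}:\ J(\mathbf x)\qquad\textbf{subject to}:\ \mathbf x\in\Phi\cap\mathcal A^N, \tag{F}$$

which can often be solved by Dynamic Programming (DP). The general quantization result of Sidiropoulos and Bro [1, Corollary 1] reduces (R) to (F), and underlies their exact LAE algorithms.

We derive this reduction from one observation. A monotone quantizer onto $\mathcal A$ never reverses an inequality, and, if its thresholds are suitably dithered, it does not increase the absolute error on average.

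### A. Organization

Section II states the result, corrects it, reviews earlier arguments, and gives the proof. Section III applies it to the LAE problems of [1]. Section IV, which is independent of the others, treats the exact Least Squares (LS) algorithms of [1]. Section V concludes.

## II. The Quantization Result for LAE Regression

### A. Background

The *sign skeleton* of $\mathbf x$ is the sequence of signs, in $\{-1,0,1\}$, of $x(n+1)-x(n)$, $1\le n<N$ [2]. We call $\Phi$ *skeleton-determined* if membership in $\Phi$ depends only on the sign skeleton. Write $S$ and $S_{\mathcal A}$ for the solution sets of (R) and (F).

Corollary 1 of [1] asserts that $S=S_{\mathcal A}$ for every skeleton-determined $\Phi$. Read literally, this fails in both directions.

*Example 1:* Let $\mathbf y=(1,0)$ and $\Phi=\{x(1)\le x(2)\}$. Every $(t,t)$ with $0\le t\le1$ solves (R), so $S\not\subset S_{\mathcal A}$.

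*Example 2:* Let $\mathbf y=(0,0,1,1,2)$ and $\Phi=\{x(1)<x(2)=x(3)<x(4)\}$. The optimal error in (R) is $1$, attained at $(0,\frac12,\frac12,1,2)$. The only solution of (F) is $(0,1,1,2,2)$, with error $2$. Both problems are solvable, yet they share no solution.

The first failure is only a matter of ties. The second shows that a hypothesis is missing. The corrected statement is as follows, where $\overline\Phi$ denotes the closure of $\Phi$.

*Theorem 1:* Let $\Phi$ be nonempty and skeleton-determined.

(a) $\displaystyle\inf_{\Phi}J=\min_{\overline\Phi\cap\mathcal A^N}J$.

(b) If $\Phi$ is closed, then $S_{\mathcal A}=S\cap\mathcal A^N\ne\emptyset$. Thus (R) has a solution, and every solution of (F) solves (R).

(c) Whether or not $\Phi$ is closed, $S=S_{\mathcal A}\neq\emptyset$ if and only if $S$ is finite and nonempty.

Part (b) is the reduction that the algorithms use. Part (c) identifies all cases in which the equivalence printed in [1] is true, apart from the vacuous case in which neither problem has a solution.

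### B. Previous Approaches

The closest earlier arguments are these.

- Sidiropoulos and Bro [1], extending Restrepo and Bovik [2], start from an optimal sequence, fix its skeleton, and perturb its constant pieces to show that each level is a median. To complete this route one must also prove that an optimum exists, and choose among tied medians without losing feasibility. Example 2 shows that the latter is not always possible.
- For $\ell_1$ fitting with a total variation penalty, Alliney [4] obtained a minimizer in $\mathcal A^N$ by convex analysis. Storath, Weinmann, and Unser [5, Theorem 1] reproved this by removing unwanted levels one at a time, with three cases at each step.
- Threshold decomposition [6], [7] splits a filtering problem into binary problems, one per level. The binary outputs must then be stacked, and a general $\Phi$ need not contain the result.

Our tool is also known. Rounding all coordinates with one shared random threshold is the dependent rounding used by Bertsimas, Teo, and Vohra [8] to prove integrality of polyhedra. It is closely related to threshold decomposition, and dithered quantization goes back at least to Roberts [9]. What we contribute is its application to (R), together with the corrected statement.

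### C. Proof by Dithering

Let $a_1<\dots<a_m$ be the elements of $\mathcal A$. For $0<u<1$, place a threshold at $a_k+u(a_{k+1}-a_k)$ in each gap, and define

$$Q_u(t)=a_{j+1},\qquad j=\text{the number of thresholds strictly below }t.$$

Each $Q_u$ is non-decreasing and fixes every element of $\mathcal A$. If $t=a_k+p(a_{k+1}-a_k)$ with $0\le p\le1$, then $Q_u(t)$ equals $a_{k+1}$ for $u<p$ and $a_k$ otherwise, so its average over $u$ is $t$. Hence, for all real $t$,

$$\int_0^1Q_u(t)\,du=c(t), \tag{1}$$

where $c$ clips its argument to $[a_1,a_m]$. We apply $Q_u$ and $c$ to sequences elementwise.

*Lemma 1:* For every $\mathbf x\in\mathbb R^N$ there is a $\mathbf z\in\mathcal A^N$ such that $J(\mathbf z)\le J(\mathbf x)$ and every $\mathbf x_\lambda=(1-\lambda)\mathbf x+\lambda\mathbf z$, $0\le\lambda<1$, has the same sign skeleton as $\mathbf x$.

*Proof:* By monotonicity, $Q_u(s)-Q_u(t)$ does not change sign as $u$ varies. So (1) gives

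$$\int_0^1|Q_u(s)-Q_u(t)|\,du=|c(s)-c(t)|\le|s-t|. \tag{2}$$

Put $s=y(n)$, which $Q_u$ and $c$ both fix, and $t=x(n)$. Summing over $n$,

$$\int_0^1J(Q_u(\mathbf x))\,du=J(c(\mathbf x))\le J(\mathbf x). \tag{3}$$

Hence some $\mathbf z=Q_u(\mathbf x)$ has $J(\mathbf z)\le J(\mathbf x)$. For $0\le\lambda<1$, the map $t\mapsto(1-\lambda)t+\lambda Q_u(t)$ is strictly increasing, so it preserves sign skeletons. ■

*Proof of Theorem 1:* If $\mathbf x\in\Phi$, Lemma 1 gives $\mathbf x_\lambda\in\Phi$ for $\lambda<1$, so $\mathbf z\in\overline\Phi\cap\mathcal A^N$. Since $J(\mathbf z)\le J(\mathbf x)$, the minimum in (a) is at most the infimum. The reverse inequality holds because $J$ is continuous. This proves (a), and (b) is the case $\Phi=\overline\Phi$.

For (c), suppose $S$ is finite and nonempty, and let $\mathbf x\in S$. By convexity of $J$, all $\mathbf x_\lambda$ with $0\le\lambda<1$ belong to $S$, which forces $\mathbf x=\mathbf z\in\mathcal A^N$. Thus $\emptyset\ne S\subset\mathcal A^N$, and so $S=S_{\mathcal A}$. The converse holds because $\mathcal A^N$ is finite. ■

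This completes the proof. The same identity also accounts for the solutions that lie outside $\mathcal A^N$, as in Example 1.

*Corollary 1:* If $\Phi$ is skeleton-determined, every solution of (R) is a convex combination of minimizers of $J$ over $\overline\Phi\cap\mathcal A^N$. For closed $\Phi$, these are the solutions of (F).

*Proof:* Let $\mathbf x\in S$. The last step of Lemma 1 applies to every $u$, so $Q_u(\mathbf x)\in\overline\Phi\cap\mathcal A^N$, and $J(Q_u(\mathbf x))\ge J(\mathbf x)$ by (a). By (3), equality holds for almost every $u$, and $J(c(\mathbf x))=J(\mathbf x)$. Clipping an out-of-range element strictly reduces $J$, so $c(\mathbf x)=\mathbf x$. Now (1) expresses $\mathbf x$ as the required combination. ■

Inequality (2) holds for all $s$ and $t$. The proof of Theorem 1 therefore also allows nonnegative weights in $J$, and added penalties $|x(n)-x(n')|$ with nonnegative coefficients. Taking $\Phi=\mathbb R^N$ recovers the total variation theorem of [4], [5].

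## III. Particular LAE Regressions in $\mathbb R^N$

### A. Locally Monotonic, Piecewise Monotonic, and Runlength Constraints

These constraints require, respectively, that

- every window of length $\alpha$ be monotonic;
- $\mathbf x$ be a concatenation of monotonic pieces of length at least $\alpha-1$;
- $\mathbf x$ be a concatenation of constant pieces of length at least $M$.

Each feasible set is built by finite unions and intersections from the conditions $x(n)\le x(n+1)$ and $x(n)\ge x(n+1)$. It is therefore closed and skeleton-determined, and Theorem 1(b) applies. For example, the $O(|\mathcal A|^2\alpha N)$ finite-alphabet algorithm of [3] solves locally monotonic LAE regression exactly in $O(N^3\alpha)$ operations, as claimed in [1].

### B. Oligo-modal Constraints

A *peak* is a maximal constant run that is higher than every element adjacent to it. The constraint in [1] asks for *exactly* $P$ peaks. This set need not be closed, and the reduction can fail.

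For $\mathbf y=(0,1,1,1,0)$ and $P=2$, the sequences $(0,1,1-\varepsilon,1,0)$ are feasible, with error $\varepsilon\to0$, but $\mathbf y$ itself is infeasible. So (R) has no solution, although (F) has one.

The remedy is to ask for *at most* $P$ peaks, $P\ge1$. A sequence violates this constraint exactly when there are indices $n_0<\dots<n_{2P}$ with

$$x(n_0)>x(n_1)<x(n_2)>\dots<x(n_{2P}).$$

This is an open condition, so the feasible set is closed and Theorem 1(b) applies. Unimodal regression is the case $P=1$.

## IV. Piecewise Monotonic and Runlength-Constrained LS Regression in $\mathbb R^N$

Under the LS criterion, [1] solves these two problems by DP over a trellis of switching times, with bounds $O(N^4/\alpha)$ and $O(N^3/M)$. A recursion in a single index suffices. It is the usual optimal partitioning recursion [10], with a cap on piece lengths familiar from microaggregation [11].

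As in [1], monotone regression is a subroutine. We use it in the form given by Stout [12]: for a sequence of length $k$, the non-decreasing LS regression, and the optimal squared errors of all $k$ prefixes, can be computed in $O(k)$ arithmetic operations in total.

Let $L=\alpha-1$, with $1\le L\le N$. Let $E^+(i,n)$ and $E^-(i,n)$ be the optimal squared errors of non-decreasing and non-increasing regression on $y(i+1),\dots,y(n)$, and put $E=\min(E^+,E^-)$. An empty minimum is $+\infty$.

*Proposition 1:* Define $F(0)=0$ and

$$F(n)=\min_{L\le l\le\min(n,\,2L-1)}\big[F(n-l)+E(n-l,n)\big]. \tag{4}$$

Then $F(N)$ is the optimal squared error over all concatenations of monotonic pieces of length at least $L$. An optimal sequence can be computed in $O(NL)$ arithmetic operations.

*Proof:* A monotonic piece of length at least $2L$ splits into two monotonic pieces of length at least $L$. We may thus assume that all lengths lie between $L$ and $2L-1$. No constraint links different pieces, so conditioning on the length of the last piece gives (4).

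For each $n$, run the prefix algorithm on at most $2L-1$ terms of $y(n),y(n-1),\dots$, and again on their negatives. This yields all errors needed in (4) in $O(L)$ operations. Backtracking and fitting the selected pieces cost $O(N)$. ■

Replacing $E$ by the error of the best constant fit, available from running sums, and $L$ by $M$, the same proof solves runlength-constrained LS regression in $O(NM)$ operations.

Proposition 1 follows the definition in [1], where each piece may have either trend. The trellis in [1] makes trends alternate, which is more restrictive: it excludes $(0,1,2,0,1,2)$ when $L=3$. For that version, set $F^\pm(0)=0$ and condition on the last piece to get

$$F^\pm(n)=\min_{L\le l\le n}\big[F^\mp(n-l)+E^\pm(n-l,n)\big].$$

The optimal error is $\min(F^+(N),F^-(N))$, and the same prefix passes, now of length $n$, give a cost of $O(N^2)$. Part of the gain over [1], in both versions, comes from using a linear rather than a quadratic bound for monotone regression.

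## V. Conclusions

The corrected quantization result follows from the fact that clipping is an average of monotone quantizers that fix the input values. Since the argument applies to any feasible sequence, existence of an optimum for closed constraints is a consequence, and ties need no separate treatment. Closedness cannot simply be dropped. It holds for the LAE problems of [1], provided the number of peaks is bounded above rather than prescribed.
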